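# Consistent Update Synthesis with Minimal Change for Arbitrary Doxastic Goals

Claude

*Autonomous unpublished manuscript*

**Abstract.** In dynamic epistemic logic, update synthesis asks for an action model that brings about a given goal formula. Schlögl, Kuznets, and Cignarale showed how to do this privately and with few side effects for goals built from belief operators and conjunction. They left negated beliefs, disjunctions of beliefs, and group updates open. We make two contributions. (I) For every goal $\varphi$ of doxastic logic with common belief, we construct one finite multi-pointed action model whose outcomes, on every K45 model, are exactly the minimal consistent updates satisfying $\varphi$. The construction also works for unrestricted Kripke models. Updates may copy and discard possibilities but not add new ones, and they are compared, and identified, by refinement over the initial model. For a fixed set of agents there are $2^{O(|\varphi|)}$ events, which is optimal up to the constant in the exponent. Preconditions are modal formulas if $\varphi$ has no common belief, and $\mu$-calculus formulas otherwise. (II) We give a class of goals, allowing negation, disjunction, and common belief, that have at most one minimal update. When consistency is not required, this class contains, up to equivalence, every positive goal without common belief that has this property.

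**Keywords:** dynamic epistemic logic, update synthesis, minimal change, common belief

## 1 Introduction

*Dynamic epistemic logic* [7] describes communication by *action models*, which transform the Kripke model representing the agents' beliefs. *Update synthesis* starts from a goal formula and looks for an action model that makes it true. Usually many action models do so. Some of them make agents inconsistent or give them beliefs that the goal never called for.

Schlögl, Kuznets, and Cignarale [17], continuing [6], address this problem for goals of *deterministic belief increase* (DBI), which are nested conjunctions of beliefs in propositional formulas. Their action model $\mathcal U_\varphi$ achieves the goal, preserves formulas that are syntactically independent of it, and is idempotent. They also determine when it makes a formula $B_{i_1}\dots B_{i_k}\bot$ true [17, Theorems 20, 23, 25, 28]. Two issues remain.

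- Goals may not contain negated beliefs, disjunctions of beliefs, or group attitudes. Extensions in these directions are posed as future work in [17].
- The minimality and consistency theorems describe the effects of $\mathcal U_\varphi$ without comparing it to other updates. In fact, $\mathcal U_\varphi$ can make one agent suspect another of inconsistency when this is avoidable (Example 1).

We compare all updates that achieve the goal without making any agent from a chosen set inconsistent, and call them *solutions*. One solution *refines* another if, up to bisimilarity over the initial model, it results from the other by a further update. For every goal $\varphi$ of doxastic logic with common belief, we construct a finite action model $\mathcal U^*_\varphi$ with several points. It does not depend on the Kripke model, and it has the following properties on every model, finite or infinite.

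1. Every outcome is a solution, every solution refines an outcome, and no outcome refines another. Thus the outcomes list the minimal solutions, each once up to mutual refinement (Theorems 16 and 17).
2. The update is idempotent, and beliefs at positions that the goal does not address are unchanged (Theorems 20 and 21).
3. For a fixed set of agents there are $2^{O(|\varphi|)}$ events, and some goals require $2^{\Omega(|\varphi|)}$ (Theorems 19 and 27).

For DBI goals on K45 models, with no consistency requirement, the outcome is bisimilar to that of $\mathcal U_\varphi$ (Corollary 24). We also show that a disjunction of other agents' beliefs *inside* a belief operator never makes the minimal solution ambiguous (Theorem 26).

As in [17], updates cannot retract a factual belief. If a goal requires this, then $\mathcal U^*_\varphi$ has no outcome. Unlike in [17], preconditions are modal formulas, and for goals with common belief they contain fixed points. In that case the goal language itself does not suffice (Theorem 27).

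*Related work.* Hales [11] synthesizes action models for all goals without common belief over K. French, Hales, and Tay [10] also cover K45 and S5, and van Ditmarsch et al. [8] treat arrow updates. These constructions succeed whenever the goal is achievable, but do not assert minimal change. Achievability itself is the subject of refinement modal logic [4], whose KD45 version is due to Hales, French, and Davies [12].

The closest minimality results we know come from control theory. Van Hulst, Reniers, and Fokkink compute simulation-maximal restrictions of a given transition system, first for Hennessy–Milner logic [14] and then for a logic with invariants and reachability [15]. In the latter, reachability targets and one side of each disjunction must be propositional. Their method of pairing states with formulas and then deleting transitions is a precursor of our Definition 10. Our construction nests all operators freely, preserves introspection, and yields one action model for all Kripke models. Baral and Zhang [2] study minimal knowledge update for one agent. Revision by first-degree beliefs [18] and contraction [3] can retract beliefs and so lie outside our setting.

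We use the closure of Fischer and Ladner [9], Pratt's elimination of types [16], and the removal of simulated siblings as in Bustan and Grumberg [5]. Minimizing positive knowledge, and its connection with a disjunction property, is studied by van der Hoek, Jaspars, and Thijsse [13].

*Paper organization.* Section 2 gives an example and defines minimal solutions. Section 3 constructs $\mathcal U^*_\varphi$ and proves the main theorems. Section 4 treats privatization. Section 5 treats special classes of goals and the limits of the results, and Section 6 concludes.

## 2 Formal Preliminaries and Motivation

Fix a set $\mathcal A$ of $n>1$ agents. We write formulas in negation normal form:
$$\varphi ::= \top\mid\bot\mid p\mid\neg p\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid B_i\varphi\mid\widehat B_i\varphi\mid C_G\varphi\mid\widehat C_G\varphi ,$$
where $p$ ranges over a countably infinite set of atoms, $i\in\mathcal A$, and $\varnothing\ne G\subseteq\mathcal A$.

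In a Kripke model $\mathcal M=\langle S,R,V\rangle$, the formula $B_i\varphi$ holds at $w$ if $\varphi$ holds throughout the set $R_i(w)$ of $i$-successors of $w$. *Common belief* $C_G\varphi$ holds at $w$ if $\varphi$ holds at the end of every nonempty path from $w$ labeled by agents in $G$. The operators $\widehat B_i$ and $\widehat C_G$ are the duals, and negation of compound formulas is defined by duality. A formula is *basic* if it contains neither $C_G$ nor $\widehat C_G$. It is *positive* if it contains neither $\widehat B_i$ nor $\widehat C_G$. Its length $|\varphi|$ counts each atom as one symbol.

**Example 1.** In the scenario of [17], Balder, Loki, and Thor ($b,l,t$) are commonly ignorant of the answer $p$ to an exam question. The model has a $p$-world and a $\neg p$-world, and all relations are universal. Suppose that Balder should privately come to believe that Thor has made up his mind:
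$$\varphi=B_b(B_tp\vee B_t\neg p).$$
Choosing the first disjunct and applying [17] makes $B_bB_tp$ true. Letting Balder think that Thor was told the answer makes $B_b(\neg p\vee B_tp)$ true. The goal calls for neither belief. Balder should keep four possibilities, combining either answer with either opinion of Thor. By contrast, the goal $B_tp\vee B_t\neg p$ forces a choice between two updates, so we need action models with several points.

Now suppose that Thor can distinguish the two worlds, and take the DBI goal $B_bB_tp$. After the update of [17], Balder still considers the $\neg p$-world possible, and there Thor believes $\bot$. Removing this world from Balder's view achieves the goal and keeps everybody consistent.

Throughout, we fix a set $I\subseteq\mathcal A$ of *introspective* agents and a set $D\subseteq\mathcal A$ of agents whose consistency must be preserved.

**Definition 2 (Models and outcomes).** A frame is *admissible* if $y\in R_i(x)$ implies $R_i(y)=R_i(x)$ for all $i\in I$. All Kripke models and action models below are required to be admissible.

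For an action model $\mathcal U=\langle E,Q,\mathsf{pre}\rangle$, the *product update* $\mathcal M\otimes\mathcal U$ has the worlds $(w,\alpha)$ with $\mathcal M,w\vDash\mathsf{pre}(\alpha)$. Arrows are defined componentwise, and $(w,\alpha)$ has the valuation of $w$. Some events are designated as *points*. Each point $\alpha$ whose precondition holds at $v$ gives an *outcome* at $(\mathcal M,v)$: the part of $\mathcal M\otimes\mathcal U$ reachable from the actual world $(v,\alpha)$.

Outcomes are the *pointed updates* of [17]. The choice $I=\mathcal A$ gives the K45 models, and $I=\varnothing$ gives all Kripke models. Products and induced subframes of admissible frames are admissible.

**Definition 3 (Updates and solutions).** An *update* of $\mathcal M$ is a Kripke model $\mathcal N$ with a *projection* $\pi\colon\mathcal N\to\mathcal M$ that preserves arrows and the truth values of atoms. We say that $x$ lies *over* $\pi(x)$. The update is *consistent* if, for all $i\in D$, every world $x$ with $R_i(\pi(x))\ne\varnothing$ has an $i$-successor. A *solution* for $\varphi$ at $(\mathcal M,v)$ is a consistent update with an actual world that lies over $v$ and satisfies $\varphi$.

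Every admissible model obtained from $\mathcal M$ by a finite sequence of product updates or arrow updates is an update in this sense, whatever conditions they use. So is $\mathcal M$ itself. We usually denote solutions and outcomes by their actual worlds.

**Definition 4 (Refinement and minimality).** A relation $Z$ between two updates of $\mathcal M$ is *over $\mathcal M$* if related worlds have the same projection. We write $x\sqsubseteq y$, and say that $y$ *refines* $x$, if $xZy$ for some $Z$ over $\mathcal M$ that satisfies

- **Back:** if $x_1Zy_1$ and $y_2\in R_i(y_1)$, then $x_2Zy_2$ for some $x_2\in R_i(x_1)$.

Worlds are *equivalent*, written $x\approx y$, if they refine each other. A solution $x$ is *minimal* if every solution $y\sqsubseteq x$ is equivalent to $x$. An update is *lean* if $y,y'\in R_i(x)$ and $y'\sqsubseteq y$ always imply $y'\approx y$.

**Lemma 5 (Properties of refinement).**

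1. $\sqsubseteq$ is a preorder and satisfies Back.
2. If a map $h$ between updates preserves arrows and projections, then $h(x)\sqsubseteq x$. In particular, $\pi(x)\sqsubseteq x$.
3. Suppose that $Z$ satisfies Back and relates only worlds with equal valuations. If $xZy$, then every positive formula true at $x$ is true at $y$.
4. For $x$ in $\mathcal N$, we have $x\sqsubseteq y$ iff $y$ is bisimilar over $\mathcal M$ to a world lying over $x$ in some update of $\mathcal N$.
5. Equivalent worlds of lean updates are bisimilar over $\mathcal M$.

*Proof.* Identities, compositions, and unions of relations satisfying Back also satisfy it, which gives (1). For (2), use the pairs $(h(x),x)$. Statement (3) follows by induction on the formula, lifting paths by Back in the case of $C_G$.

For (4), let $Z$ witness $x\sqsubseteq y$, and give $Z$ the componentwise arrows. The first coordinate makes it an update of $\mathcal N$, and the second coordinate is a bisimulation over $\mathcal M$. The converse follows from (1) and (2).

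For (5), let $x\approx x'$ and $y\in R_i(x)$. Applying Back twice gives $y'\in R_i(x')$ and $y''\in R_i(x)$ with $y''\sqsubseteq y'\sqsubseteq y$. By leanness $y''\approx y$, so $y'\approx y$. By symmetry, $\approx$ is a bisimulation. ∎

## 3 Consistent Update Synthesis: Arbitrary Goals

Fix a goal $\varphi$. Each event will carry a set of formulas that it promises to make true. Its precondition will say that the promise can be kept and that no competing event strictly improves on it. Events that witness a formula $\widehat B_i\psi$ are exempt from the second requirement. We first determine which formulas matter at each position in the hierarchy of beliefs.

**Definition 6 (Scopes).** The *components* of $\psi\wedge\chi$ and $\psi\vee\chi$ are $\psi$ and $\chi$. Those of $C_G\psi$ are $B_i\psi$ and $B_iC_G\psi$ for $i\in G$. Those of $\widehat C_G\psi$ are $\widehat B_i\psi$ and $\widehat B_i\widehat C_G\psi$ for $i\in G$. Other formulas have none. Let $\mathrm{top}(\psi)$ be the closure of $\{\psi\}$ under components. Let $\Sigma$ consist of the subformulas of $\varphi$ and their components, so that $|\Sigma|\le(2n+1)|\varphi|$.

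We call $B_i\psi$ and $\widehat B_i\psi$ *$i$-formulas* with *body* $\psi$, and write $X^i$ for the set of $i$-formulas in $X$. A set $X\subseteq\Sigma$ is a *scope* if

- (S1) it is closed under components, and
- (S2) $\mathrm{top}(\psi)^i\subseteq X$ whenever $i\in I$ and $\psi$ is the body of a member of $X^i$.

Let $X/i$ be the least scope that contains the bodies of the members of $X^i$ and, if $i\in I$, also includes $X^i$. Let $X_\varepsilon$ be the least scope containing $\varphi$, and put $X_{\sigma i}=X_\sigma/i$ for agent sequences $\sigma$.

**Definition 7 (Addressed sequences).** The set $\mathrm{mp}(\psi)$ of *modal paths* is $\{\varepsilon\}$ for literals and constants. For conjunctions and disjunctions it is the union of the sets for the two arguments. Further,
$$\mathrm{mp}(B_i\psi)=\mathrm{mp}(\widehat B_i\psi)=\{\varepsilon\}\cup i\cdot\mathrm{mp}(\psi),\qquad \mathrm{mp}(C_G\psi)=\mathrm{mp}(\widehat C_G\psi)=\{\varepsilon\}\cup G^+\cdot\mathrm{mp}(\psi).$$
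Let $\mathrm{red}(\sigma)$ result from $\sigma$ by contracting $ii$ to $i$, for $i\in I$, as long as possible. A sequence $\sigma$ is *reduced* if $\mathrm{red}(\sigma)=\sigma$. It is *addressed* if $\mathrm{red}(\sigma)=\mathrm{red}(\tau)$ for some $\tau\in\mathrm{mp}(\varphi)$.

**Lemma 8.**

1. If $X$ is a scope and $i\in I$, then $(X/i)^i=X^i$, and hence $(X/i)/i=X/i$.
2. If $X_\sigma\ne\varnothing$, then $\sigma$ is addressed.

*Proof.* (1) Rule (S2) adds only formulas without components. We may therefore generate $X/i$ by closing first under (S1) and then under (S2). The $i$-formulas present after the first stage lie in $X$, because $X$ satisfies (S2). The second stage produces $i$-formulas only from $i$-formulas, so these lie in $X$ too. The reverse inclusion holds by definition.

(2) We show by induction on $\sigma$ that $\sigma\tau$ is addressed for all $\chi\in X_\sigma$ and $\tau\in\mathrm{mp}(\chi)$. Rule (S1) preserves this property, since the modal paths of a component are modal paths of the whole formula. Rule (S2) preserves it, since a nonempty modal path $\tau$ of a member of $\mathrm{top}(\psi)^i$ lies in $\mathrm{mp}(\psi)$ and has $\mathrm{red}(i\tau)=\mathrm{red}(\tau)$.

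It remains to check the generators. For $X_\varepsilon$ this is trivial. For bodies of members of $X_\sigma^i$, it follows from the induction hypothesis. For $\chi\in X_\sigma^i$ with $i\in I$, note that $i\in\mathrm{mp}(\chi)$, and that $\mathrm{red}(\sigma i\tau)=\mathrm{red}(\sigma\tau)$ for nonempty $\tau\in\mathrm{mp}(\chi)$. ∎

**Definition 9 (Types).** A *type* is a pair $e=(X,t)$, where $X$ is $\varnothing$ or some $X_\sigma$, and $t\subseteq X\setminus\{\bot\}$. The set $t$ must contain all components of its members of the forms $\psi\wedge\chi$ and $C_G\psi$, and at least one component of each member $\psi\vee\chi$. We write $\psi\in e$ for $\psi\in t$. Let $T$ be the set of types, and let $\mathsf{nil}=(\varnothing,\varnothing)$.

The set $\mathrm{Succ}_i(e)$ consists of the types $(X/i,s)$ such that $B_i\psi\in t$ implies $\psi\in s$ and, if $i\in I$, also $s^i=t^i$. We draw an $i$-arrow from $e$ to each $f\in\mathrm{Succ}_i(e)$. This arrow *serves* $\psi$ if $\widehat B_i\psi\in e$ and $\psi\in f$. Let $\mathrm{Wit}_i(e)$ be the set of those $f$ for which it serves some formula.

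By Lemma 8(1), for $i\in I$ and $f\in\mathrm{Succ}_i(e)$ we have
$$\mathrm{Succ}_i(f)=\mathrm{Succ}_i(e)\quad\text{and}\quad\mathrm{Wit}_i(f)=\mathrm{Wit}_i(e).\tag{1}$$

**Definition 10 (Viability).** Given $\mathcal M=\langle S,R,V\rangle$, equip $S\times T$ with the componentwise arrows. Such an arrow serves $\psi$ if its second component does. A set $Z\subseteq S\times T$ is *good* if every $(w,e)\in Z$ satisfies the following conditions.

- (G1) All literals in $e$ are true at $w$.
- (G2) If $\widehat B_i\psi\in e$, then some $i$-arrow from $(w,e)$ into $Z$ serves $\psi$.
- (G3) If $i\in D$ and $R_i(w)\neq\varnothing$, then there is an $i$-arrow from $(w,e)$ into $Z$.
- (G4) If $\widehat C_G\psi\in e$, then there is a nonempty $G$-labeled path in $Z$ from $(w,e)$ whose last arrow serves $\psi$ and whose other arrows serve $\widehat C_G\psi$.

Unions of good sets are good. The members of the largest good set are *viable*. They induce a model $\mathcal T(\mathcal M)$, in which $(w,e)$ has the valuation of $w$.

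All pairs $(w,\mathsf{nil})$ are viable. By (1) and (G3), $\mathcal T(\mathcal M)$ is a consistent update of $\mathcal M$.

**Lemma 11 (Covering).** Let $x$ be a world of a consistent update $\mathcal N$ of $\mathcal M$, and put $e_\sigma(x)=(X_\sigma,\{\psi\in X_\sigma\mid\mathcal N,x\vDash\psi\})$. Then $(\pi(x),e_\sigma(x))$ is viable, and $(\pi(x),e_\sigma(x))\sqsubseteq x$.

*Proof.* By (S1) and the truth definition, $e_\sigma(x)$ is a type. If $y\in R_i(x)$, then $e_{\sigma i}(y)\in\mathrm{Succ}_i(e_\sigma(x))$. Indeed, the condition on $B_i\psi$ is immediate. For $i\in I$, the two scopes contain the same $i$-formulas by Lemma 8(1), and $x$ and $y$ agree on them because $R_i(x)=R_i(y)$. Hence the relation that pairs $(\pi(x),e_\sigma(x))$ with $x$, for all $x$ and $\sigma$, satisfies Back.

It remains to show that the set of all pairs $(\pi(x),e_\sigma(x))$ is good. Condition (G1) holds because $\pi$ preserves valuations, and (G3) because $\mathcal N$ is consistent. For (G2), take an $i$-successor of $x$ satisfying $\psi$, and note that $\psi\in X_{\sigma i}$.

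For (G4), take a nonempty $G$-labeled path in $\mathcal N$ from $x$ to a $\psi$-world. If a scope $X$ contains $\widehat C_G\psi$ and $i\in G$, then $X$ contains $\widehat B_i\psi$ and $\widehat B_i\widehat C_G\psi$. So $X/i$ contains $\psi$ and $\widehat C_G\psi$. All worlds on the path before the last satisfy $\widehat C_G\psi$, and therefore the image of the path is as required. ∎

The next lemma allows us to choose preconditions independently of $\mathcal M$.

**Lemma 12 (Definability).** For all types $e,f$ of equal scope, there are modal $\mu$-calculus formulas $\mathsf{via}_e$ and $\mathsf{le}_{e,f}$ such that, for every $(\mathcal M,w)$:

- $\mathcal M,w\vDash\mathsf{via}_e$ iff $(w,e)$ is viable;
- $\mathcal M,w\vDash\mathsf{le}_{e,f}$ iff $(w,e)$ and $(w,f)$ are viable and $(w,e)\sqsubseteq(w,f)$ in $\mathcal T(\mathcal M)$.

If $\varphi$ is basic, these formulas can be chosen basic.

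*Proof.* Least and greatest solutions of finite systems of modal equations, with variables occurring only positively, are definable in the $\mu$-calculus [1]. Represent $Z\subseteq S\times T$ by variables $z_e$, where $z_e$ is true at $w$ iff $(w,e)\in Z$. For $\gamma=\widehat C_G\psi\in\Sigma$, the existence of the path in (G4) is expressed by the least solution of
$$r^\gamma_e=\bigvee_{i\in G}\widehat B_i\Bigl(\bigvee_{f}z_f\ \vee\ \bigvee_{g}(z_g\wedge r^\gamma_g)\Bigr),$$
where $f$ and $g$ range over the targets of the $i$-arrows from $e$ that serve $\psi$ and $\gamma$, respectively. Let $\mathrm{lit}(e)$ be the conjunction of the literals in $e$. The good sets are exactly the post-fixed points of the system
$$z_e=\mathrm{lit}(e)\wedge\bigwedge_{\widehat B_i\psi\in e}\widehat B_i\bigvee_{\substack{f\in\mathrm{Succ}_i(e)\\ \psi\in f}}z_f\ \wedge\bigwedge_{i\in D}\Bigl(B_i\bot\vee\widehat B_i\bigvee_{f\in\mathrm{Succ}_i(e)}z_f\Bigr)\wedge\bigwedge_{\gamma=\widehat C_G\psi\in e}r_e^\gamma .\tag{2}$$
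Its greatest solution is therefore $\mathsf{via}_e$. Next, $\mathsf{le}_{e,f}$ is the greatest solution of
$$z_{e,f}=\mathsf{via}_e\wedge\mathsf{via}_f\wedge\bigwedge_{i\in\mathcal A}\ \bigwedge_{f'\in\mathrm{Succ}_i(f)}B_i\Bigl(\mathsf{via}_{f'}\to\bigvee_{e'\in\mathrm{Succ}_i(e)}z_{e',f'}\Bigr).\tag{3}$$
This system expresses Back, and $e'$ and $f'$ again have equal scope.

Now let $\varphi$ be basic of modal depth $d$, so that no $r^\gamma_e$ occurs. In both (2) and (3), the right-hand side for a variable $z$ of scope $X$ is a conjunction of a variable-free formula and one formula $F_{z,i}$ for each agent. Here $F_{z,i}$ is a Boolean combination of $i$-formulas, and its variables have scope $X/i$. If $i\in I$ and $z'$ occurs in $F_{z,i}$, then $F_{z',i}=F_{z,i}$ by Definition 9 and (1).

Iterate either system from the assignment $Z_0$ that makes all variables true everywhere, obtaining $Z_0\supseteq Z_1\supseteq\cdots$. Say that $(w,z)$ *drops at $k$* if $z$ is true at $w$ under $Z_k$ and false under $Z_{k+1}$. Suppose that this happens with $k\ge1$. Then some $F_{z,i}$ is true at $w$ under $Z_{k-1}$ and false under $Z_k$. Hence some $(u,z')$, with $u\in R_i(w)$ and $z'$ occurring in $F_{z,i}$, drops at $k-1$.

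If $k\geq2$, repeat this step for $(u,z')$. When $i\in I$, the next agent cannot be $i$ again. Otherwise $F_{z',i}=F_{z,i}$ would be false at $u$ under $Z_{k-1}$, and so also at $w$, because $R_i(u)=R_i(w)$.

Continuing, we obtain a reduced sequence $\tau$ of length $k$ that leads from the scope $X_\sigma$ of $z$ to the scope $X_{\sigma\tau}$ of a dropping variable. Variables of empty scope never drop. So $\sigma\tau$ is addressed by Lemma 8(2), and $k\le|\mathrm{red}(\sigma\tau)|\le d$. Thus $Z_{d+1}$ is the greatest solution. Unfolding first (2) and then (3) $d+1$ times, starting from $\top$, gives basic formulas. ∎

Fix a linear order $<$ on $T$. For a set $K$ of types of equal scope and $e\in K$, put
$$\mathsf{best}_{K,e}=\mathsf{via}_e\wedge\bigwedge_{f\in K,\ f<e}\neg\mathsf{le}_{f,e}\ \wedge\bigwedge_{f\in K,\ f>e}(\mathsf{le}_{f,e}\to\mathsf{le}_{e,f}).$$
This formula holds at $w$ iff $(w,e)$ is $\sqsubseteq$-minimal among the viable pairs in $\{w\}\times K$ and comes first in its equivalence class there. We then call $(w,e)$ *best in $K$*. Since $K$ is finite, we have:

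> (B) Every viable pair in $\{w\}\times K$ refines a pair that is best in $K$. Distinct pairs that are best in $K$ are incomparable.

**Definition 13 (Consistent update synthesis).** Let $P$ be the set of types of scope $X_\varepsilon$ that contain $\varphi$. The action model $\mathcal U^*_\varphi$ has the following events $\alpha$, each with a type $\mathrm{ty}(\alpha)$.

1. There is a point $0$ of type $\mathsf{nil}$, with precondition $\varphi$.
2. For each $e\in P$ there is a point $0_e$ of type $e$, with precondition $\neg\varphi\wedge\mathsf{best}_{P,e}$.
3. For each pair $(K,W)$ of the form $(\mathrm{Succ}_i(e),\mathrm{Wit}_i(e))$ and each $f\in K$, there is an event $(f,K,W)$ of type $f$. Its precondition is $\mathsf{via}_f$ if $f\in W$, and $\mathsf{best}_{K,f}$ otherwise.

The $i$-successors of $\alpha$ are all events $(f,K,W)$ with $K=\mathrm{Succ}_i(\mathrm{ty}(\alpha))$ and $W=\mathrm{Wit}_i(\mathrm{ty}(\alpha))$.

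This frame is admissible by (1), and no arrow enters a point. Following [17], we call the event $(\mathsf{nil},\{\mathsf{nil}\},\varnothing)$ the *sink* and denote it by $-1$. Its precondition is valid, and for every agent it is the only successor of $0$ and of itself. Consequently, worlds $(w,0)$ and $(w,-1)$ of $\mathcal M\otimes\mathcal U^*_\varphi$ are bisimilar to $w$ over $\mathcal M$.

**Example 14.** Take the first goal and model of Example 1, with $I=D=\mathcal A$. The only type in $P$ has three $b$-successors, which promise $B_tp$, $B_t\neg p$, or both. The third is nowhere viable, by (G1) and (G3). The first two are viable and incomparable at both worlds. Balder therefore gets the four possibilities described earlier. Loki's and Thor's arrows from the actual world lead to the sink.

We now show that passing from viable pairs to best pairs loses nothing.

**Lemma 15.** Let $\mathcal N=\mathcal M\otimes\mathcal U^*_\varphi$ and $h(w,\alpha)=(w,\mathrm{ty}(\alpha))$.

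1. The map $h$ sends $\mathcal N$ into $\mathcal T(\mathcal M)$ and preserves arrows.
2. If $\mathcal T(\mathcal M)$ has an $i$-arrow from $h(x)$ to $q$, then $x$ has an $i$-successor $y$ with $h(y)\sqsubseteq q$. If the arrow serves some formula, we can take $h(y)=q$.
3. $x\approx h(x)$ for every world $x$ of $\mathcal N$.

*Proof.* (1) The precondition of $\alpha$ implies $\mathsf{via}_{\mathrm{ty}(\alpha)}$, and arrows between events give arrows between their types.

(2) Let $x=(w,\alpha)$ and $q=(u,f)$. Put $K=\mathrm{Succ}_i(\mathrm{ty}(\alpha))$ and $W=\mathrm{Wit}_i(\mathrm{ty}(\alpha))$. If $f\in W$, take $y=(u,(f,K,W))$. Otherwise, (B) gives a pair $(u,g)\sqsubseteq q$ that is best in $K$. Both $\mathsf{best}_{K,g}$ and $\mathsf{via}_g$ hold at $u$, so we can take $y=(u,(g,K,W))$.

(3) We have $h(x)\sqsubseteq x$ by Lemma 5(2). For the converse, we check that $\{(x,q)\mid h(x)\sqsubseteq q\}$ satisfies Back. Given an $i$-successor $q'$ of $q$, there is an $i$-successor $q''\sqsubseteq q'$ of $h(x)$. Part (2) then gives $y\in R_i(x)$ with $h(y)\sqsubseteq q''\sqsubseteq q'$. ∎

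**Theorem 16 (Update synthesis success and consistency).** For every goal $\varphi$ and every $(\mathcal M,v)$, the update $\mathcal M\otimes\mathcal U^*_\varphi$ is consistent, and every outcome is a solution for $\varphi$. In particular, if $I=D=\mathcal A$, then outcomes at KD45 models are KD45 models.

*Proof.* Consistency follows from (G3) and Lemma 15(2), and it passes to reachable parts. We show by induction on $\psi$ that $\psi\in\mathrm{ty}(\alpha)$ implies $(w,\alpha)\vDash\psi$, for all worlds $(w,\alpha)$ of the product.

Literals are covered by (G1). Constants, conjunctions, and disjunctions are covered by the definition of types. There are four modal cases.

- For $B_i\chi$, the type of every $i$-successor contains $\chi$.
- For $C_G\chi$, the type of every $i$-successor with $i\in G$ contains both $\chi$ and $C_G\chi$. Hence every nonempty $G$-labeled path ends in a world whose type contains $\chi$.
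- For $\widehat B_i\chi$, condition (G2) and Lemma 15(2) give an $i$-successor whose type contains $\chi$.
- For $\widehat C_G\chi$, every arrow of the path in (G4) serves a formula. By Lemma 15(2), it is the image under $h$ of a path from $(w,\alpha)$. The type of the last world contains $\chi$.

In each case the induction hypothesis for $\chi$ completes the step. Thus every outcome $(v,0_e)$ satisfies $\varphi$. The outcome $(v,0)$ exists only if $\mathcal M,v\vDash\varphi$, and it is bisimilar to $v$. ∎

**Theorem 17 (Update synthesis minimality).** For every goal $\varphi$ and every $(\mathcal M,v)$:

1. Every solution refines an outcome of $\mathcal U^*_\varphi$. In particular, an outcome exists iff a solution exists.
2. No outcome refines a different outcome.
3. Every outcome is a minimal solution, and every minimal solution is equivalent to exactly one outcome.

*Proof.* If $\mathcal M,v\vDash\varphi$, the only outcome is $(v,0)\approx v$. Every solution refines it by Lemma 5(2), so (1) and (2) hold.

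Otherwise, the outcomes are the worlds $(v,0_e)$ for which $(v,e)$ is best in $P$. By Lemma 15(3), $(v,0_e)\approx(v,e)$. Hence (2) follows from (B). If $x$ is a solution, then $e_\varepsilon(x)\in P$. Lemma 11 and (B) give a best pair $(v,e)$ with
$$(v,0_e)\approx(v,e)\sqsubseteq(v,e_\varepsilon(x))\sqsubseteq x,$$
which proves (1).

For (3), let $o$ be an outcome and $x\sqsubseteq o$ a solution. By (1), some outcome $o'$ satisfies $o'\sqsubseteq x\sqsubseteq o$. By (2), $o'=o$, so $x\approx o$. Conversely, a minimal solution refines an outcome, which is a solution by Theorem 16. The two are therefore equivalent, and this outcome is unique by (2). ∎

Together with Lemma 5(3), this gives the following.

**Corollary 18.** A positive formula holds in all outcomes iff it holds in all solutions. If there is only one outcome, then $B_{i_1}\dots B_{i_k}\bot$, or any other positive formula, holds in it only if no solution avoids this.

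If a single result is wanted, one can order the points and conjoin to each of their preconditions the negations of the earlier ones. The action model then returns exactly one minimal solution whenever a solution exists.

**Theorem 19 (Size).** For fixed $n$, the action model $\mathcal U^*_\varphi$ has $2^{O(|\varphi|)}$ events. It can be constructed in time $2^{O(|\varphi|)}$, with preconditions represented by equation systems. Its outcomes at a finite model $\mathcal M$ can be computed in time $2^{O(|\varphi|)}|\mathcal M|^{O(1)}$.

*Proof.* We have $|T|\le3^{|\Sigma|}$, and there are at most $1+|T|+n|T|^2$ events. The systems in Lemma 12 have size polynomial in $|T|$ and $|\varphi|$. For finite $\mathcal M$, we compute the viable pairs by repeatedly deleting pairs that violate (G1)–(G4). We compute $\sqsubseteq$ on them by repeatedly deleting violations of Back. Both procedures, and the evaluation of $\varphi$, take time polynomial in $|\mathcal M|$, $|T|$, and $|\varphi|$. ∎

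**Theorem 20 (Idempotence).** If $\mathcal U^*_\varphi$ is applied to one of its own outcomes, there is exactly one new outcome, and it is isomorphic to the old one.

*Proof.* The old actual world $o$ satisfies $\varphi$, so only the point $0$ applies. No arrow enters $o$, and every other world $y$ is reachable from it. The isomorphism sends $o$ to $(o,0)$ and $y$ to $(y,-1)$. ∎

## 4 The Role of Privatization

Refinement controls positive formulas. At positions that the goal does not address, the update preserves all beliefs, including beliefs about other agents' ignorance.

**Theorem 21 (Absence of leaks).** Let $x$ be reached from the actual world of an outcome along the agent sequence $\sigma$, and suppose that $\sigma i$ is not addressed. Then, for every formula $\theta$,
$$x\vDash B_i\theta\quad\Longleftrightarrow\quad\mathcal M,\pi(x)\vDash B_i\theta .$$
In particular, if no modal path of $\varphi$ begins with $i$, then the beliefs of agent $i$ at the actual world are unchanged.

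*Proof.* The type $e$ of $x$ has scope $X_\sigma$ or $\varnothing$. By Lemma 8(2), $X_{\sigma i}=\varnothing$, so this scope contains no $i$-formula. Hence $\mathrm{Succ}_i(e)=\{\mathsf{nil}\}$ and $\mathrm{Wit}_i(e)=\varnothing$. The $i$-successors of $x$ are thus exactly the worlds $(u,-1)$ with $u\in R_i(\pi(x))$, and each is bisimilar to $u$. ∎

For basic goals, each addressed position can also be given its own cluster of worlds. For $I=\mathcal A$, this extends the *weak privatization* of [17].

**Theorem 22 (Privatization).** Let $\varphi$ be basic. There is an action model with at most $|\varphi|+1$ times as many events as $\mathcal U^*_\varphi$ and with the same outcomes up to bisimilarity over $\mathcal M$, such that the following holds. No world of an outcome is reached from the actual world along two distinct reduced sequences, one of which is addressed.

*Proof.* Put $\ell(\sigma)=\mathrm{red}(\sigma)$ if $\sigma$ is addressed, and $\ell(\sigma)=*$ otherwise. There are at most $|\varphi|+1$ labels. Prefixes of addressed sequences are addressed, so $\ell(\sigma i)$ depends only on $\ell(\sigma)$ and $i$.

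Take the events $(\alpha,\ell(\sigma))$, each with the precondition of $\alpha$. The $i$-successors of such an event are the events $(\beta,\ell(\sigma i))$ with $\alpha Q_i\beta$. The points are the old points labeled $\varepsilon$. The frame is admissible because $\ell(\sigma ii)=\ell(\sigma i)$ for $i\in I$. Erasing labels is a bisimulation over $\mathcal M$ between the outcomes. Finally, a world reached along $\sigma$ carries the label $\ell(\sigma)$, which gives the last claim. ∎

## 5 The Role of the Goal Formula

In general, equivalence is coarser than bisimilarity, and Theorem 17 does not assert that beliefs about ignorance change minimally at addressed positions. For positive goals, which include all disjunctive belief increases, we can say more. Let $\mathrm{Pos}(x)$ be the set of positive formulas true at $x$.

**Theorem 23 (Positive goals).** Let $\varphi$ be positive.

1. The outcomes are lean. Hence, up to bisimilarity over $\mathcal M$, they are exactly the lean minimal solutions.
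2. If $\mathcal M$ is finite, then the sets $\mathrm{Pos}(o)$ of the outcomes $o$ are exactly the inclusion-minimal members of $\{\mathrm{Pos}(x)\mid x\text{ is a solution}\}$.

*Proof.* (1) The set $\Sigma$ contains no formula $\widehat B_i\psi$, so all sets $\mathrm{Wit}_i(e)$ are empty. Thus $h$ maps the $i$-successors of a world injectively to pairs that are best in one set $K$. These successors are pairwise incomparable by (B) and Lemma 15(3). Now apply Theorem 17 and Lemma 5(5).

(2) On the finite model $\mathcal N=\mathcal M\otimes\mathcal U^*_\varphi$, write $x'\le x$ if $\mathrm{Pos}(x')\subseteq\mathrm{Pos}(x)$. Related worlds have equal valuations. The relation also satisfies Back. Otherwise, for some $y\in R_i(x)$, each $y'\in R_i(x')$ satisfies a positive formula $\theta_{y'}$ that is false at $y$. Then $B_i\bigvee_{y'}\theta_{y'}$ holds at $x'$ and fails at $x$.

Suppose that $o'\le o$ for outcomes $o$ and $o'$. We show that $o=o'$. Let $\mathcal N'$ have the worlds $(\pi(x),x')$ with $x'\le x$ and the componentwise arrows. The first coordinate makes it an update of $\mathcal M$. The relation
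$$Z=\{((\pi(x),x'),\,x)\mid x'\le x\}$$
is over $\mathcal M$, and it satisfies Back because $\le$ does. Every world of $\mathcal N'$ is in the domain of $Z$, so $\mathcal N'$ inherits consistency from $\mathcal N$.

Let $r=(v,o')$. Lemma 5(3), applied to the pairs $(x',(w,x'))$, transfers $\varphi$ from $o'$ to $r$. Thus $r$ is a solution, and $Z$ witnesses both $r\sqsubseteq o$ and $r\sqsubseteq o'$. Theorem 17 gives $o=o'$.

So the sets $\mathrm{Pos}(o)$ are pairwise incomparable. By Theorem 17(1) and Lemma 5(3), the set $\mathrm{Pos}(x)$ of every solution includes one of them. ∎

**Corollary 24 (DBI goals).** Let $I=\mathcal A$ and $D=\varnothing$, and let $\varphi$ be in DBI normal form [17, Definition 13]. Then every solution refines the outcome of $\mathcal U_\varphi$. Moreover, $\mathcal U^*_\varphi$ has exactly one outcome, which is bisimilar to that of $\mathcal U_\varphi$.

*Proof.* We use the following facts about $\mathcal U_\varphi$ [17, Definition 16 and Theorem 20]. Every event has exactly one $i$-successor, which has an $i$-loop. The event $\alpha_\sigma$ reached from the point along $\sigma$ has a propositional precondition $\xi$, and $\varphi$ entails $B_{i_1}\dots B_{i_k}\xi$, where $i_1\dots i_k=\mathrm{red}(\sigma)$. The outcome always exists and satisfies $\varphi$.

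The outcome is therefore a solution. It is lean, because distinct $i$-successors of a world lie over distinct worlds. In any solution, a world $y$ reached along $\sigma$ is also reached along $\mathrm{red}(\sigma)$, so $\pi(y)\vDash\mathsf{pre}(\alpha_\sigma)$. Pairing $(\pi(y),\alpha_\sigma)$ with $y$ shows that the solution refines this outcome. The second claim follows from Theorems 17 and 23(1). ∎

We next ask which goals share this uniqueness.

**Definition 25 (Deterministic and definite goals).** A goal is *deterministic* if it has, at every pointed model, at most one minimal solution up to equivalence. A formula $\psi$ is *$i$-objective* if $i\notin I$ or $\mathrm{top}(\psi)^i=\varnothing$. A goal is *definite* if it is a conjunction of formulas $\lambda$ or $\xi\vee\lambda$, where $\xi$ is propositional and $\lambda$ is one of the following:

- $\bot$;
- $B_i\psi$ or $\widehat B_i\psi$, where $\psi$ is $i$-objective;
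- $C_G\psi$, where $\psi$ is $i$-objective for all $i\in G$.

Goals in DBI normal form are definite. So are $B_b(B_tp\vee B_t\neg p)\wedge\neg B_bp$ and $C_G\,p$.

**Theorem 26 (Determinism).**

1. Every definite goal is deterministic.
2. If $D=\varnothing$, then a positive basic goal is deterministic iff it is logically equivalent, on admissible models, to a positive definite goal.
3. It is decidable whether a basic goal is deterministic.

*Proof.* We define the *join* of pointed models $(\mathcal N_k,x_k)$, $1\le k\le m$. To their disjoint union, add a world $x$ with the valuation of $x_1$. For each agent $i$ and each $y\in\bigcup_kR_i(x_k)$, add a copy $y^i$ with the valuation of $y$. Let $R_i(x)$ consist of all copies $y^i$. Put $R_j(y^i)=R_i(x)$ if $j=i\in I$, and $R_j(y^i)=R_j(y)$ otherwise. The join is admissible.

Every formula $\psi$ is equivalent to a Boolean combination of the literals and $j$-formulas ($j\in\mathcal A$) in $\mathrm{top}(\psi)$. Hence $y^i$ and $y$ agree on $i$-objective formulas. Let $\mathcal J_k$ be the submodel induced by $x$, $\mathcal N_k$, and the copies of worlds of $\mathcal N_k$. Sending $x$ to $x_k$ and copies to their originals is a bisimulation from $\mathcal J_k$ to $\mathcal N_k$, for the atoms on which $x_1$ and $x_k$ agree.

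(1) Join two minimal solutions $x_1,x_2$ at $(\mathcal M,v)$. Project $x$ to $v$ and $y^i$ to $\pi(y)$. Arrows between copies are preserved because $\mathcal M$ is admissible. So the join is a consistent update, and $x\sqsubseteq x_1,x_2$.

Each formula $\lambda$ of Definition 25 that holds at $x_1$ and $x_2$ also holds at $x$. For $B_i\psi$ and $\widehat B_i\psi$, this follows from objectivity. For $C_G\psi$, note also that a nonempty $G$-labeled path from $x$ ends either in a copy $y^i$ with $i\in G$, or in an old world reachable by such a path from $x_1$ or $x_2$. Hence $x$ is a solution, and minimality gives $x_1\approx x\approx x_2$.

(2) One direction follows from (1). For the other, let $\varphi$ be positive, basic, and deterministic. Write it as a conjunction of clauses
$$\xi\vee B_{i_1}\psi_1\vee\dots\vee B_{i_m}\psi_m,$$
with $\xi$ propositional and each $\psi_k$ positive and $i_k$-objective. This is done from the inside out, using Boolean distributivity, distribution of $B_i$ over conjunction, and the equivalence $B_i(\chi\vee B_i\chi')\leftrightarrow(B_i\chi\vee B_i\chi')$ for $i\in I$.

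Fix a clause, and let $\nu$ be a conjunction of literals that decides all atoms of $\varphi$ and falsifies $\xi$. If $m=0$, then $\varphi\wedge\nu$ entails $\bot$. If $m\geq1$, we claim that it entails some $B_{i_k}\psi_k$.

Suppose not. For each $k$ choose a model of $\varphi\wedge\nu\wedge\neg B_{i_k}\psi_k$, and let $\mathcal M$ be their join. Since $D=\varnothing$, each $(\mathcal J_k,x)$ is a solution at $(\mathcal M,x)$, and it refutes $B_{i_k}\psi_k$. By determinism and Theorem 17, all these solutions refine the same outcome. That outcome satisfies the clause and falsifies $\xi$, so it satisfies some $B_{i_k}\psi_k$. This contradicts Lemma 5(3).

For each clause and each such $\nu$, we have found a positive definite consequence $\neg\nu\vee\lambda$ of $\varphi$. Together these consequences entail every clause, so their conjunction is equivalent to $\varphi$.

(3) By Theorem 17, $\varphi$ is deterministic iff no two points of $\mathcal U^*_\varphi$ have jointly satisfiable preconditions. These preconditions are computable basic formulas. A formula is satisfiable iff it has a solution, for $D=\varnothing$, at some world of the model consisting of all valuations of its atoms with universal relations. This is decidable by Theorems 17 and 19. ∎

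Finally, we show that four features of our results are unavoidable: the exponential size, the richer language of preconditions, positivity in Theorem 23(2), and the exclusion of general fixed-point goals.

**Theorem 27 (Limits of synthesis).** Let $a$ and $b$ be distinct agents.

1. For every $m\geq1$, there are a positive basic definite goal of length $O(m)$ and a model with $2m$ worlds such that every action model producing a minimal solution there has at least $2^m$ events.
2. If $a,b\in D$, then no formula of the goal language defines the pointed models at which $C_{\{a,b\}}p$ has a solution. Hence no finite action model with preconditions in that language has an outcome exactly at these models.
3. For the goal $B_a\widehat B_bp\vee B_a\widehat B_b\neg p$, no finite action model with basic preconditions has the following property: at every finite model with a solution it has an outcome, and all its outcomes there are solutions with inclusion-minimal $\mathrm{Pos}$.
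4. For $D=\varnothing$ and the $\mu$-calculus goal $\mu z.B_aB_bz$, no finite action model satisfies the conclusions of both Theorem 16 and Theorem 17(1).

*Proof.* (1) Take the worlds $(k,j)\in\{1,\dots,m\}\times\{0,1\}$, with an atom $p_{k,j}$ true only at $(k,j)$. Let $R_b$ be universal, let all other relations be the identity, and let $v$ be any world. The goal is
$$B_a\bigwedge_{k=1}^m(B_b\neg p_{k,0}\vee B_b\neg p_{k,1}).$$
For each $c\in\{0,1\}^m$, restricting the targets of $b$-arrows to the worlds $(k,c_k)$ gives a solution. It refutes the positive formula $B_a\bigvee_kB_b\neg p_{k,c_k}$.

By Theorems 17 and 26(1), all these solutions refine any given minimal solution, which therefore refutes all these formulas. For each $c$, its actual world thus has an $a$-successor satisfying $\bigwedge_k\widehat B_bp_{k,c_k}$. By the goal, this successor also satisfies $\bigwedge_kB_b\neg p_{k,1-c_k}$. These $2^m$ worlds are distinct and all lie over $v$, so they come from distinct events.

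(2) Take worlds $w_0,\dots,w_m$, with $p$ false only at $w_m$. Let $c_j=a$ for even $j$ and $c_j=b$ for odd $j$. Put $R_{c_j}(w_j)=\{w_{j+1}\}$ for $j<m$, and $R_i(w_j)=\{w_j\}$ in all other cases. Every consistent update follows this chain from $w_0$ to $w_m$, so there is no solution at $w_0$.

Given a formula $\theta$, choose $m$ so large that, for some $0<j<k<m$ of equal parity, $w_j$ and $w_k$ satisfy the same subformulas of $\theta$. Put $c=c_{j-1}$, and enlarge $R_c(w)$ to $\{w_j,w_k\}$ for $w\in\{w_{j-1},w_j,w_{k-1},w_k\}$. The new model is admissible, and its submodel on $w_0,\dots,w_{k-1}$ is a solution at $w_0$.

However, no subformula of $\theta$ changes its truth value at any world. This follows by induction. Old arrows remain, and each new arrow has the source and label of an old arrow whose target satisfied the same subformulas. In particular, if $C_G\psi$ held at a world, then $\psi$ and $C_G\psi$ held at all its old and new $G$-successors, and so along every new $G$-labeled path. The case of $\widehat C_G$ is dual. Thus $\theta$ does not define solvability. For the last claim, consider the disjunction of the preconditions of the points.

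(3) Suppose that such an action model exists, and let $k$ exceed the modal depth of its preconditions. Take four disjoint paths of length $k$, with edges labeled $b,a,b,\dots$ and first worlds $u_1,u_2,u_1',u_2'$. Connect the four first worlds by $a$-edges, and connect $u_1'$ and $u_2'$ by a $b$-edge. Let $R_i$ be the equivalence relation generated by the $i$-edges. Make $p$ true exactly on the paths from $u_1$ and $u_1'$. For $j=1,2$, obtain $\mathcal M_j$ by making $q$ true only at the end of the path from $u_j$. The actual world is $v=u_1'$.

Deleting the path from $u_{3-j}$ gives a solution $y$ at $(\mathcal M_j,v)$. Folding this path onto its primed twin preserves arrows and valuations, so $\mathrm{Pos}(y)\subseteq\mathrm{Pos}(v)$ by Lemma 5(3). Every solution $x$ has $\mathrm{Pos}(v)\subseteq\mathrm{Pos}(x)$. Hence a solution with minimal $\mathrm{Pos}$ has $\mathrm{Pos}(x)=\mathrm{Pos}(v)$. It then refutes $B_aB_bB_a\cdots\neg q$, with $k+1$ modalities, so it has an $a$-successor over $u_j$.

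Preconditions have the same truth values in $\mathcal M_1$ and $\mathcal M_2$ at the four first worlds. A point that applies in one model therefore applies in both, and the actual worlds of its two outcomes have the same $a$-successors. These include a world over $u_1$, which refutes $\widehat B_b\neg p$, and a world over $u_2$, which refutes $\widehat B_bp$. So the goal fails.

(4) The goal says that no infinite path from the actual world is labeled $abab\cdots$. Let $\mathcal M$ have one world with all loops. Give the original chain from part (2) the valuation of this world, and put $R_{c_m}(w_m)=\varnothing$. This is a solution for every $m$.

A finite action model has finitely many outcomes at $\mathcal M$, all finite. If they satisfy the goal, then they all satisfy the positive formula $(B_aB_b)^k\bot$ for some $k$. A chain with $m\ge2k$ refutes this formula, so it refines none of the outcomes. ∎

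## 6 Conclusions

For every goal of doxastic logic with common belief, one finite action model (i) achieves the goal consistently whenever some update does, (ii) produces exactly the refinement-minimal solutions up to equivalence, (iii) leaves beliefs at unaddressed positions unchanged, and (iv) is idempotent. This extends the synthesis of [17] to negated beliefs, disjunctions of beliefs, and common belief. The number of events is exponential, and this is necessary already for positive goals with a unique minimal solution.

*Future work.* Goals that contradict an agent's factual beliefs need operations that add possibilities, such as those of [3, 18]. It would be interesting to know whether those operations admit a similar uniform synthesis. We also leave open a syntactic characterization of deterministic goals beyond Theorem 26(2), and the complexity of recognizing them.

## References

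[1] A. Arnold and D. Niwiński. *Rudiments of μ-Calculus*. North-Holland, 2001.

[2] C. Baral and Y. Zhang. Knowledge updates: semantics and complexity issues. *Artificial Intelligence*, 164, 2005.

[3] G. Belardinelli and S. Zhang. Belief contraction in dynamic epistemic logic. arXiv:2606.31861, 2026.

[4] L. Bozzelli, H. van Ditmarsch, T. French, J. Hales, and S. Pinchinat. Refinement modal logic. *Information and Computation*, 239, 2014.

[5] D. Bustan and O. Grumberg. Simulation-based minimization. *ACM Transactions on Computational Logic*, 4(2), 2003.

[6] G. Cignarale, R. Kuznets, and T. Schlögl. Minimizing agents' state corruption resulting from leak-free epistemic communication modeling. In *Foundations of Information and Knowledge Systems*, pages 165–181. Springer, 2024.

[7] H. van Ditmarsch, W. van der Hoek, and B. Kooi. *Dynamic Epistemic Logic*. Springer, 2007.

[8] H. van Ditmarsch, W. van der Hoek, B. Kooi, and L. B. Kuijer. Arrow update synthesis. *Information and Computation*, 275, 2020.

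[9] M. J. Fischer and R. E. Ladner. Propositional dynamic logic of regular programs. *Journal of Computer and System Sciences*, 18(2), 1979.

[10] T. French, J. Hales, and E. Tay. A composable language for action models. In *Advances in Modal Logic 10*, 2014. arXiv:1406.2103.

[11] J. Hales. Arbitrary action model logic and action model synthesis. In *Logic in Computer Science*, 2013.

[12] J. Hales, T. French, and R. Davies. Refinement quantified logics of knowledge and belief for multiple agents. In *Advances in Modal Logic 9*, pages 317–338, 2012.

[13] W. van der Hoek, J. Jaspars, and E. Thijsse. Persistence and minimality in epistemic logic. *Annals of Mathematics and Artificial Intelligence*, 27, 1999.

[14] A. C. van Hulst, M. A. Reniers, and W. J. Fokkink. Maximal synthesis for Hennessy–Milner logic. In *Application of Concurrency to System Design*, pages 1–10, 2013.

[15] A. C. van Hulst, M. A. Reniers, and W. J. Fokkink. Maximally permissive controlled system synthesis for modal logic. arXiv:1408.3317, 2014.

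[16] V. R. Pratt. Models of program logics. In *Foundations of Computer Science*, 1979.

[17] T. Schlögl, R. Kuznets, and G. Cignarale. Consistent update synthesis via privatized beliefs. arXiv:2406.10010, 2024.

[18] M. Thielscher and T. C. Son. A study of belief revision postulates in multi-agent systems (extended version). arXiv:2605.02249, 2026.
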